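# Worst-Case Scaling Laws for Linear Bigram Models: The Hardest Language Is Not Quite Zipf's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zipf's law has been described as the worst case for gradient descent on linear bigram models, based on a comparison between power laws. We ask which word frequencies are hardest when no parametric form is imposed. For a language truncated to its $d$ most frequent words, the answer as $d$ grows is Zipf's law with a correction, $\pi_k\propto e^{a\sqrt{\log k}}/k$. Gradient descent then needs $d\,e^{-(c+o(1))\sqrt{\log d}}$ steps to reach a fixed relative error, polynomially more than on any power law. We determine $a$ and $c$, prove that no language is harder, and show that all hardest languages share the same asymptotic profile. We solve the same problem for conjugate gradient, which is equivalent to gradient descent with the best step-size schedule. If the frequencies can be chosen separately for each $d$, the worst relative error of conjugate gradient after $t$ steps is asymptotic to $(1+\sqrt{2t^3/d})^{-2}$ for $1\ll t\ll d$. For sign descent, the worst growth exponent is attained by the power law $k^{-1/2}$.

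## 1 Introduction

Kunstner et al. (2024) attribute the slow progress of gradient descent (GD) on language models to the heavy tail of the word frequencies. Kunstner and Bach (2025) quantify this effect on a linear bigram model with $d$ words and frequencies $\pi_k\propto k^{-\alpha}$. Reaching a fixed relative error $\varepsilon$ takes about $d^\alpha$ steps if $\alpha<1$, about $d^{1-\varepsilon}$ steps if $\alpha=1$, and a bounded number of steps if $\alpha>1$. On this basis they call Zipf's law, $\alpha=1$, the worst case.

At a fixed $\varepsilon$, however, these rates have no maximizer. The exponent of $d$ approaches $1$ as $\alpha$ increases to $1$, and drops to $1-\varepsilon$ at $\alpha=1$. If there is a hardest language, it is not a power law. Our goal is to find it, and to see how it depends on the optimizer.

### 1.1 Contributions

1. We identify the hardest language for GD and for conjugate gradient (CG) as the vocabulary grows, with sharp constants and a uniqueness statement (Theorem 3.1). We also show that any language that is nearly as hard has exponent close to $1$ (Proposition 3.2).
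2. We derive the worst-case loss curves of both methods over all distributions on $d$ words (Theorem 3.3). The bound for CG applies to every quadratic with isotropic initial error and involves only the dimension.
3. We determine the worst growth exponent of sign descent (SD), without approximating its oscillations (Theorem 4.2).

### 1.2 Overview of the results

A *language* is a non-increasing sequence of positive weights $w_k$. A vocabulary of size $d$ keeps the first $d$ weights and normalizes them. We call a language hard if it is hard at all large vocabulary sizes.

**Theorem 1.1 (Informal).** *Fix $\varepsilon\in(0,1)$ and let $\lambda=\log\frac1{1-\varepsilon}$. The hardest languages, and the number of steps they require to reach relative error $\varepsilon$, are as follows.*

| Method | Hardest language | Number of steps |
|---|---|---|
| GD | $k^{-1}\exp\sqrt{2\lambda\log k}$ | $d\,\exp\big(-(1+o(1))\sqrt{8\lambda\log d}\big)$ |
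| CG | $k^{-1}\exp\sqrt{\frac{2\lambda\log k}{1-1/\sqrt3}}$ | $d^{1/3}\exp\big(-(\tfrac13+o(1))\sqrt{8(1-1/\sqrt3)\lambda\log d}\big)$ |
| SD | $k^{-1/2}$ | $d^{(1-\varepsilon)/2+o(1)}$ |

*If the frequencies may be chosen separately for each $d$, the worst-case number of steps of CG is asymptotic to $(d/2)^{1/3}(\varepsilon^{-1/2}-1)^{2/3}$.*

The correction to Zipf's law comes from a conflict. A hard problem needs mass on rare words, which are learned slowly, and mass on frequent words, which limit the step-size. But the rare words of one vocabulary are the frequent words of a larger one. Adding mass to the tail at every scale dilutes the head, and the factor $e^{a\sqrt{\log k}}$ balances the two effects.

### 1.3 Related work

**Bigram models.** Our setting is that of Kunstner and Bach (2025). Benhaim et al. (2026) extend their analysis to the cross-entropy loss, and Enoch and Dohmatob (2026) study random embeddings. All three assume power-law frequencies.

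**Spectrum-dependent rates.** Cancelling large eigenvalues and applying a Chebyshev polynomial to the others is classical (Axelsson and Lindskog, 1986), as are bounds for CG involving the trace (Axelsson and Kaporin, 2000). Velikanov and Yarotsky (2022) prove tight exponents under power-law spectral conditions. Liu et al. (2023) obtain cube-root complexity under a trace bound, optimal up to logarithms. The exponent $1/3$ is therefore not new. We add the exact worst-case curve and the extremal languages. In our problem, the eigenvalues and the initial error cannot be chosen separately, because the frequencies determine both.

**Average-case analysis.** Isotropic initial error leads to the same polynomial problem as the bigram model (Pedregosa and Scieur, 2020; Cunha et al., 2022). Chen et al. (2026) study CG in this setting for power-law spectra. These works fix the spectrum, whereas we maximize over it.

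**Techniques.** Appendix B uses the orthogonality relations of Hestenes and Stiefel (1952) and a weighted form of the standard tridiagonal hard instance (Nesterov, 2018). Appendix A.4 combines the grid argument of Ehlich and Zeller (1964) with the damping of incomplete polynomials (Lorentz, 1977).

## 2 Problem setup

**Problem 2.1 (Linear bigram model).** Let $\pi_1\ge\dots\ge\pi_d>0$ be the word frequencies, let $D=\operatorname{Diag}(\pi)$, and let row $P_k$ of $P$ be the distribution of the word that follows word $k$. Up to an additive constant, the square loss on one-hot pairs is
$$\mathcal L(W)=\frac12\sum_{k=1}^d\pi_k\|W_k-P_k\|^2,\qquad \nabla\mathcal L(W)=D(W-P).$$
We start at $W=0$. The relative error is $\mathcal L(W)/\mathcal L(0)$.

### 2.1 Modeling assumptions

We keep the assumption of Kunstner and Bach (2025) on the conditional distributions and remove the power law.

**Assumption 2.2.** Each row of $P$ is a permutation of $\pi$.

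This holds, for example, for independent words. The results for GD and CG use only that the rows have equal norms. Let $\mathcal P_t$ be the real polynomials of degree at most $t$ with $p(0)=1$.

**Proposition 2.3.** *After $t$ steps, GD with step-size $1/\pi_1$ and CG have relative errors*
$$r_t^{\rm GD}(\pi)=\sum_{k=1}^d\pi_k\Big(1-\frac{\pi_k}{\pi_1}\Big)^{2t},\qquad r_t^{\rm CG}(\pi)=\min_{p\in\mathcal P_t}\sum_{k=1}^d\pi_k\,p(\pi_k)^2.$$
*The second is optimal among methods that stay in the span of past gradients. It is also attained by GD with suitable positive step-sizes.*

*Proof.* By induction, such a method produces $W-P=-p(D)P$ with $p\in\mathcal P_t$. The row norms cancel in the relative error, and CG minimizes over $p$. Write a minimizer as $\prod_{i=1}^t(1-\eta_ix)$ with complex $\eta_i$. Projecting $\eta_i$ onto $[1/\pi_1,1/\pi_d]$ does not increase any $|1-\eta_i\pi_k|$, so the $\eta_i$ can be taken positive. ∎

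### 2.2 Strategy for the analysis

We normalize a language so that $w_1=1$ and set
$$Z_d=\sum_{k=1}^dw_k,\qquad \pi^{(d)}_k=\frac{w_k}{Z_d},\qquad T(d)=\min\{t:r_t(\pi^{(d)})\le\varepsilon\}.$$
The accuracy $\varepsilon\in(0,1)$ is fixed and $\lambda=\log\frac1{1-\varepsilon}$. We treat GD and CG together using the parameters
$$(q,\theta)=(1,0)\ \text{ for GD},\qquad (q,\theta)=(3,\tfrac13)\ \text{ for CG},\qquad \kappa=1-\sqrt\theta.$$
Every language satisfies $T(d)^q=O(d)$ (Lemma A.2). We measure how far it falls short of this bound by its *deficit*,
$$\Delta(w)=\limsup_{d\to\infty}\frac{\log\big(d/T(d)^q\big)}{\sqrt{\log d}}.$$
Thus $\Delta(w)\le c$ means that $T(d)^q\ge d\,e^{-(c+o(1))\sqrt{\log d}}$ as $d\to\infty$. A hardest language is one that minimizes the deficit.

## 3 Worst-case scaling laws for gradient descent

### 3.1 Growing vocabulary

**Theorem 3.1 (The hardest language).** *For GD and for CG, let $c_*=\sqrt{8\kappa\lambda}$ and $a_*=\sqrt{2\lambda/\kappa}$.*

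1. *Every language satisfies $\Delta(w)\ge c_*$.*
2. *For $a>0$, the language $w_k=\min\{1,\,e^{a\sqrt{\log k}}/k\}$ satisfies*
$$T(d)^q=d\,\exp\Big(-\Big(\kappa a+\frac{2\lambda}a+o(1)\Big)\sqrt{\log d}\Big).$$
*In particular, its deficit is $c_*$ when $a=a_*$.*
3. *Every language with $\Delta(w)=c_*$ satisfies $\log Z_d\sim a_*\sqrt{\log d}$.*

*Proof sketch.* The full proof is in Appendix A. Write $\ell=\log d$ and $\phi(\ell)=\log Z_d$. The optimizer can ignore the rarest words, up to total mass $\varepsilon$. This shrinks the vocabulary by a factor of about $e^{\lambda/\phi'(\ell)}$. The step-size is limited by the first $d^\theta$ words, whose total mass is only $e^{\phi(\theta\ell)-\phi(\ell)}$. A deficit of $c$ therefore requires
$$\frac{\lambda}{\phi'(\ell)}+\phi(\ell)-\phi(\theta\ell)\le c\sqrt\ell.$$
We prove this inequality for all rescaled limits of $\phi$, with no smoothness assumption on the language. A Lyapunov function shows that it has no solution for $c<c_*$, and only the solution $a_*\sqrt\ell$ for $c=c_*$. ∎

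Every power law has $T(d)^q=O(d^{1-\gamma})$ for some $\gamma>0$ (Appendix A.2), so the languages in part 2 are polynomially harder. By part 3, no language is hardest for two different accuracies, or for both methods at the same accuracy.

The next result gives a sense in which Zipf's exponent is the worst case.

**Proposition 3.2 (Hardness forces Zipf's exponent).** *For GD or CG, suppose that $T(d)^q\ge d^{1-\gamma}$ for all large $d$, where $\gamma\in(0,1)$. Then*
$$k^{-\frac1{1-\gamma}-o(1)}\le w_k\le k^{-1+\frac\gamma{1-\theta}+o(1)}.$$
*In particular, $T(d)=d^{1/q-o(1)}$ implies $w_k=k^{-1+o(1)}$.*

### 3.2 Fixed vocabulary

We now let the frequencies depend on both $d$ and $t$. Define $V(t,d)=\sup_\pi r_t(\pi)$ over all distributions on $d$ words.

**Theorem 3.3 (Worst-case loss curves).** *For GD, if $d\to\infty$ and $t/d\to\tau>0$, then*
$$V^{\rm GD}(t,d)\to\max_{u>0}\frac{u}{1+u}e^{-2\tau u}.$$
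*For CG, $V^{\rm CG}(t,d)\le d/(2t^3)$ for all $t,d\ge1$. If $t\to\infty$ and $t/d\to0$, then*
$$V^{\rm CG}(t,d)=\frac{1+O(t^{-1/3}+t/d)}{\big(1+\sqrt{2t^3/d}\,\big)^2}.$$

*Proof sketch.* We describe the case of CG; both cases are proved in Appendix B. Let $m$ be the mass of the $t+1$ most frequent words. The first $o(t)$ steps reduce the error to at most $1-m+o(1)$. The remaining steps increase the inverse error by at least about $2t^3/(dm)$. The worst choice of $m$ gives
$$\min_{0<m<1}\Big(\frac1{1-m}+\frac{2t^3}{dm}\Big)=\big(1+\sqrt{2t^3/d}\,\big)^2.$$
The matching frequencies are the eigenvalues of a weighted path, repeated with suitable multiplicities. ∎

The bound also applies outside the bigram model. Consider a quadratic on $\mathbb R^d$ with Hessian $H\succ0$ and an initial error whose second moment is proportional to the identity. A fixed $p\in\mathcal P_t$ multiplies the expected excess loss by $\operatorname{tr}(Hp(H)^2)/\operatorname{tr}H$. CG therefore multiplies it by at most $V^{\rm CG}(t,d)$, whatever the condition number.

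## 4 Worst-case scaling laws for sign descent

### 4.1 Sign descent dynamics

SD uses the update $W\leftarrow W-\eta\operatorname{sign}(\nabla\mathcal L(W))$ with a constant step-size and $\operatorname{sign}(0)=0$. An entry with target $x>0$ follows $z_{t+1}=z_t+\eta\operatorname{sign}(x-z_t)$ from $z_0=0$. Write $e_t(x)=|z_t-x|$. Under Assumption 2.2, the relative error is
$$\sum_k e_t(\pi_k)^2\Big/\sum_k\pi_k^2.$$
Let $T^{\rm SD}(d)$ be the smallest $t$ for which some $\eta$ makes this at most $\varepsilon$.

**Proposition 4.1.** *We have $z_t\in\{0,\eta,\dots,t\eta\}$. If $x\le t\eta$, then $e_t(x)\le\eta$. If $t$ is even, then $e_t(x)\le x$.*

*Proof.* The iterate increases by $\eta$ until it reaches or passes $x$. It then stays at $x$ or alternates between the two neighboring multiples of $\eta$. If $x<\eta$, it is $0$ at even times. If $x\ge\eta$, it stays in $[0,2x]$. ∎

### 4.2 Asymptotic behavior

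**Theorem 4.2.** *Every language satisfies*
$$\liminf_{d\to\infty}\frac{\log T^{\rm SD}(d)}{\log d}\le\frac{1-\varepsilon}2,$$
*and $w_k=k^{-1/2}$ satisfies $T^{\rm SD}(d)=d^{(1-\varepsilon)/2+o(1)}$.*

The proof is in Appendix C. By tuning $\eta$, SD can give up on either the smallest or the largest targets. Moving mass toward the tail then no longer makes the problem harder, and the worst case spreads $w_k^2$ evenly across scales.

Kunstner and Bach (2025) find the same exponent for $k^{-1/2}$ in a model that replaces each oscillation by a constant error $\eta/2$. That model gives order $\sqrt d$ for lighter tails. Theorem 4.2 concerns the exact dynamics, in which entries with small targets return to zero at even times.

## 5 Conclusion

For GD and CG, near-maximal difficulty at all vocabulary sizes forces Zipf's exponent. The hardest language carries an additional factor $e^{a\sqrt{\log k}}$, where $a$ depends on the optimizer and the accuracy. At a single vocabulary size, the worst case is harder still and has an explicit loss curve.

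These results have limitations. They concern the square loss, full gradients and exact arithmetic, and the last of these matters for CG. Theorem 3.1 is asymptotic: comparing leading terms suggests that the correction overtakes Zipf's law only when $\log d$ is large relative to $1/\varepsilon$. Its uniqueness statement determines the growth of the partial sums $Z_d$ but not each frequency. For SD we determine only the leading exponent.

# Supplementary Material

Appendix A proves Theorem 3.1 and Proposition 3.2. Appendix B proves Theorem 3.3, and Appendix C proves Theorem 4.2.

## A Proofs for a growing vocabulary

### A.1 Standard results

We use three classical inequalities (Borwein and Erdélyi, 1995, Chapter 5).

**Lemma A.1.**

- *(Markov) A polynomial of degree at most $n$, bounded by $M$ on $[0,L]$, has derivative bounded by $2n^2M/L$ there.*
- *(Bernstein) A trigonometric polynomial of degree at most $n$, bounded by $M$, has derivative bounded by $nM$.*
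- *(Chebyshev) A polynomial of degree at most $n$, bounded by $M$ on $[0,L/2]$, is bounded by $6^nM$ on $[0,L]$.*

The identity $F_{s,L}(L\sin^2u)=\frac{\sin((2s+1)u)}{(2s+1)\sin u}$ defines a polynomial $F_{s,L}\in\mathcal P_s$ with
$$F_{s,L}(x)^2\le\min\Big\{1,\frac L{4s^2x}\Big\}\qquad\text{for }0<x\le L.\tag{1}$$

After rescaling the argument of $p$, the relative error is $Z_d^{-1}\sum_{k\le d}w_kp(w_k)^2$. Let $Z(y)$ interpolate the $Z_k$ linearly, with $Z(0)=0$. It is increasing and concave, so $Z(by)\le bZ(y)$ for $b\ge1$. Hence $\phi(\ell)=\log Z(e^\ell)$ is increasing and $1$-Lipschitz, with $\phi(0)=0$.

### A.2 An upper bound for every language

**Lemma A.2.** *For $\varepsilon'\in(0,\varepsilon)$ there is $C=C(\varepsilon,\varepsilon')\ge1$ such that, for all integers $K\le d$ with $Z_K\ge(1-\varepsilon')Z_d$,*
$$T(d)^q\le C\,K\,Z(d^\theta)/Z_d.$$

*Proof.* Since $K/Z_d\ge Z_K/Z_d\ge1-\varepsilon'$, additive constants can be absorbed into $C$.

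For GD, $x(1-x)^{2t}\le1/(2t)$ on $[0,1]$. Thus $r_t\le\varepsilon'+K/(2tZ_d)$, which gives the claim.

For CG, take $p(x)=F_{s,w_s}(x)\prod_{i\le s}(1-x/w_i)$. It vanishes at $w_1,\dots,w_s$ and is bounded by $|F_{s,w_s}|$ at the other weights. By (1) and $w_s\le Z_s/s$,
$$r_{2s}\le\varepsilon'+\frac{KZ_s}{4s^3Z_d}.$$
We may assume $T(d)\ge3$. Take $s=\lfloor(T(d)-1)/2\rfloor\ge T(d)/4$. Then $r_{2s}>\varepsilon$, so $s^3=O(KZ_s/Z_d)$. Since $s\le T(d)\le d$, this gives $s^3=O(d)$. Hence $Z_s=O(Z(d^{1/3}))$, and the claim follows. ∎

For $w_k=k^{-\alpha}$, take $K=d$ if $\alpha<1$, $K=\lceil d^{1-\varepsilon'/2}\rceil$ if $\alpha=1$, and a constant $K$ if $\alpha>1$. In each case the lemma gives $T(d)^q=O(d^{1-\gamma})$ for some $\gamma>0$.

*Proof of Proposition 3.2.* Taking $K=d$ and interpolating gives $Z(y)\le C'y^\gamma Z(y^\theta)$ for all $y\ge1$. Iterating $O(\log\log k)$ times gives $Z_k\le k^{\gamma/(1-\theta)+o(1)}$. The upper bound follows from $w_k\le Z_k/k$.

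For the lower bound, let $k$ be large and $d=\lceil(2Ck)^{1/(1-\gamma)}\rceil$. Then $T(d)^q\ge2Ck$, so the conclusion of Lemma A.2 fails for $K=k$. Its hypothesis must fail too, and $dw_k\ge Z_d-Z_k>\varepsilon'Z_d\ge\varepsilon'$. ∎

### A.3 No language is harder

**Lemma A.3 (Rescaled limits).** *Suppose $c=\Delta(w)<\infty$. Every sequence of reals $n\to\infty$ has a subsequence along which $\phi(nx)/\sqrt n$ converges for all $x\ge0$. The limit $\Phi$ is non-decreasing and satisfies $0\le\Phi(x)\le C\sqrt x$ for some $C$. For almost every $x>0$, we have $\Phi'(x)>0$ and*
$$\frac\lambda{\Phi'(x)}+\Phi(x)-\Phi(\theta x)\le c\sqrt x.\tag{2}$$

*Proof.* Lemma A.2 with $K=d$ shows that $c\ge0$. Fix $\lambda'\in(0,\lambda)$ and choose $\varepsilon'<\varepsilon$ with $1-\varepsilon'<e^{-\lambda'}$. Suppose that $0\le\ell'\le\ell$ and $\phi(\ell)-\phi(\ell')\le\lambda'$. For large $\ell$, Lemma A.2 applies to $d=\lceil e^\ell\rceil$ and $K=\lceil e^{\ell'}\rceil$. Taking logarithms gives, uniformly in $\ell'$,
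$$\ell-\ell'+\phi(\ell)-\phi(\theta\ell)\le(c+o(1))\sqrt\ell.\tag{3}$$

The case $\ell'=\ell$, together with the Lipschitz bound for bounded $\ell$, gives $\phi(\ell)-\phi(\theta\ell)\le C'\sqrt\ell$ for all $\ell\ge0$. Summing over $\ell,\theta\ell,\theta^2\ell,\dots$ gives $\phi(\ell)\le C'\sqrt\ell/\kappa$. Helly's selection theorem now provides the subsequence and the limit $\Phi$.

Fix $0<x<y$. Let $G=c\sqrt y-\Phi(x)+\Phi(\theta y)$ and take $B>\max\{G,0\}$. For large $n$ in the subsequence, every interval $[\ell',\ell]\subset[nx,ny]$ of length $B\sqrt n$ violates (3), by monotonicity of $\phi$. So $\phi$ increases by more than $\lambda'$ on each such interval. We can fit $\lfloor\sqrt n(y-x)/B\rfloor$ of them end to end, which gives
$$\Phi(y)-\Phi(x)\ge\lambda'(y-x)/B.$$
The left side is finite, so $G>0$. Letting $B\downarrow G$ and $\lambda'\uparrow\lambda$ gives $(\Phi(y)-\Phi(x))\,G\ge\lambda(y-x)$. For almost every $x$, $\Phi$ is differentiable at $x$ and $y\mapsto\Phi(\theta y)$ is continuous at $x$. At such a point, $y\downarrow x$ gives $\Phi'(x)>0$ and (2). ∎

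**Lemma A.4 (Rigidity).** *If $\Phi$ has the properties in Lemma A.3, then $c\ge c_*$. If $c=c_*$, then $\Phi(x)=a_*\sqrt x$.*

*Proof.* Let $g(s)=e^{-s/2}\Phi(e^s)$, which is bounded on $\mathbb R$, and let $h(s)=e^{s/2}\Phi'(e^s)$. As distributions,
$$g'+g/2=h+\nu,$$
where the measure $\nu\ge0$ comes from the singular part of $d\Phi$. For both values of $\theta$, inequality (2) reads
$$\lambda/h(s)+g(s)-\sqrt\theta\,g(s-\log3)\le c.$$
Define
$$\Psi(s)=2\kappa g(s)-\sqrt\theta\int_{s-\log3}^sg(u)\,du,\qquad E(h)=\frac\lambda h+2\kappa h-c_*=\frac{2\kappa(h-a_*/2)^2}h.$$
Since $\kappa+\sqrt\theta=1$,
$$\Psi'=2\kappa(h+\nu)-g+\sqrt\theta\,g(\cdot-\log3)\ \ge\ 2\kappa\nu+E(h)+c_*-c.\tag{4}$$
As $\Psi$ is bounded and $E\ge0$, we must have $c\ge c_*$.

Suppose $c=c_*$. By (4), $\nu$ is a finite measure and $E(h)$ is integrable on $\mathbb R$. Because $g$ is bounded, for almost every $s$,
$$g(s)-a_*=\int_{-\infty}^se^{-(s-u)/2}\Big[\big(h(u)-\tfrac{a_*}2\big)\,du+\nu(du)\Big].$$
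For each $\delta>0$ there is $C_\delta$ with $|h-a_*/2|\le\delta+C_\delta E(h)$. The convolution of a finite measure with this exponential kernel tends to zero as $s\to\pm\infty$. Hence, outside a null set, $g(s)\to a_*$ at both ends.

It follows that $\Psi$ has the same limit at both ends. Since $\Psi'\ge0$, we get $\Psi'=0$, and (4) gives $\nu=0$ and $h=a_*/2$. Thus $\Phi(x)=a_*\sqrt x$ almost everywhere, and everywhere by monotonicity. ∎

*Proof of Theorem 3.1, parts 1 and 3.* Part 1 is trivial if $\Delta(w)=\infty$, and otherwise follows from the two lemmas. If $\Delta(w)=c_*$, every subsequential limit of $\phi(n)/\sqrt n$ equals $\Phi(1)=a_*$, which is part 3. ∎

### A.4 The bound is attained

*Proof of Theorem 3.1, part 2.* Write $\ell=\log d$. Comparison with an integral gives $Z_d\sim(2/a)\sqrt\ell\,e^{a\sqrt\ell}$. For $\beta>0$ let $K=\lfloor de^{-\beta\sqrt\ell}\rfloor$. Then $\sqrt{\log K}=\sqrt\ell-\beta/2+o(1)$, so
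$$\frac{Z_K}{Z_d}\to e^{-a\beta/2},\qquad Kw_K\asymp\frac{Z_d}{\sqrt\ell},\qquad w_K\asymp\frac{e^{(a+\beta)\sqrt\ell}}d.\tag{5}$$

If $\beta<2\lambda/a$, the first limit exceeds $1-\varepsilon$, and Lemma A.2 gives $T(d)^q=O(de^{-(\kappa a+\beta)\sqrt\ell})$. Letting $\beta\uparrow2\lambda/a$ proves the upper bound.

For the lower bounds, fix $\beta>2\lambda/a$. The mass $1-Z_K/Z_d$ of the words beyond rank $K$ then has a limit greater than $\varepsilon$.

**For GD.** We have $r_t\ge(1-Z_K/Z_d)(1-2tw_K)$, so $T(d)=\Omega(1/w_K)$. Apply (5) and let $\beta\downarrow2\lambda/a$.

**For CG.** Fix $b>\kappa a+\beta$ and let $t=\lfloor(de^{-b\sqrt\ell})^{1/3}\rfloor$. It suffices to show that $r_t>\varepsilon$ for large $d$, because $b$ can be taken arbitrarily close to $\kappa a+2\lambda/a$. For an absolute integer constant $B$ chosen below, set
$$L=w_{Bt},\qquad\xi=L/t^2,\qquad\Lambda=\xi/w_K.$$
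Since $L\asymp t^{-1}e^{a\sqrt{\ell/3}}$, we have $\Lambda\asymp e^{(b-\kappa a-\beta)\sqrt\ell}\to\infty$.

Let $p\in\mathcal P_t$ be optimal, so that $\sum_{k\le d}w_kp(w_k)^2\le Z_d$. Define
$$Q(x)=p(x)\,F_{t,L}(x)\,(1-x/L)^{2t},\qquad M=\max_{[0,L]}|Q|.$$
Then $Q\in\mathcal P_{4t}$ and $|Q|\le|p|$ on $[0,L]$. We bound $M$ and then apply Markov's inequality near $0$. In what follows, $\gtrsim$ hides absolute constants that do not depend on $B$.

*Location of the maximum.* On $[0,L/2]$ we have $|pF_{t,L}|\le2^{2t}M$. By Chebyshev's inequality, $|pF_{t,L}|\le12^{2t}M$ on $[0,L]$. Hence $|Q|\le0.6^{2t}M$ on $[0.95L,L]$. The maximum is therefore attained at $L\sin^2u_0$ for some $u_0\in[0,\arcsin\sqrt{0.95}]$.

*An interval where $Q$ is large.* The trigonometric polynomial $Q(L\sin^2u)$ has degree at most $8t$. For $i=1,2$, let $u_i=u_0+i/(32t)$ and $x_i=L\sin^2u_i$. Bernstein's inequality gives $|Q|\ge M/2$ on $[x_1,x_2]$. Since $u_2\le2u_1$ and $u_2<1.41$,
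$$x_1\gtrsim\xi,\qquad x_2\le4x_1,\qquad x_2-x_1\gtrsim\sqrt{\xi x_2}.$$
In particular, $x_1\ge w_K$ for large $d$.

*Counting words in the interval.* Let $k(x)$ be the inverse of $y\mapsto e^{a\sqrt{\log y}}/y$ for large $y$. For large $d$, we have $1\le-xk'(x)/k(x)\le3/2$ on $(0,L]$. The first inequality gives
$$k(x_1)-k(x_2)\ge k(x_2)\frac{x_2-x_1}{x_2}\gtrsim k(x_2)\sqrt{\xi/x_2}\ge k(L)\sqrt{\xi/L}=B.$$
Choose $B$ so that the left side is at least $2$. The number of ranks $j$ with $w_j\in[x_1,x_2]$ is then $\gtrsim k(x_2)\sqrt{\xi/x_2}$, and all of them are at most $K$.

*Bounding $M$.* By (1), each of these ranks has $w_jp(w_j)^2\ge M^2w_j^2/\xi\gtrsim M^2x_2^2/\xi$. Summing, and using that $x^{3/2}k(x)$ is non-decreasing,
$$Z_d\gtrsim\frac{M^2x_2^{3/2}k(x_2)}{\sqrt\xi}\ge\frac{M^2w_K^{3/2}K}{\sqrt\xi}=\frac{M^2Kw_K}{\sqrt\Lambda}.$$
By (5), $M=O((\ell\Lambda)^{1/4})$.

*The error on rare words.* Markov's inequality gives $|Q'|\le32M/\xi$ on $[0,L]$. For $0\le x\le w_K$,
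$$|p(x)|\ge|Q(x)|\ge1-32M/\Lambda=1-O(\ell^{1/4}\Lambda^{-3/4})=1-o(1).$$
Thus $r_t\ge(1-o(1))(1-Z_K/Z_d)>\varepsilon$ for large $d$. ∎

## B Proofs for a fixed vocabulary

### B.1 Gradient descent

Let $t\ge1$, $w_k=\pi_k/\pi_1$ and $f(x)=x(1-x)^{2t}$. Then
$$r_t=\frac{\sum_{k\ge2}f(w_k)}{1+\sum_{k\ge2}w_k}.$$
The function $f$ is maximal at $1/(2t+1)$ and concave to the left of that point. Capping $w_2,\dots,w_d$ at $1/(2t+1)$ and then replacing them by their average cannot decrease $r_t$. Hence
$$V^{\rm GD}(t,d)=\max_{0\le x\le1/(2t+1)}\frac{(d-1)x(1-x)^{2t}}{1+(d-1)x}.$$
When $t/d\to\tau$, the variable $u=(d-1)x$ stays bounded, and the ratio converges uniformly to $ue^{-2\tau u}/(1+u)$. This function is maximal at some $u<1/(2\tau)$, which gives the stated limit. ∎

### B.2 Upper bound for conjugate gradient

We may assume that $\pi$ takes more than $t$ distinct values, since otherwise $r_t=0$. Let $m=\pi_1+\dots+\pi_{t+1}$ and $\langle f,g\rangle=\sum_k\pi_kf(\pi_k)g(\pi_k)$.

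Let $R_0,\dots,R_t$ be the orthogonal polynomials for this inner product. Their zeros are positive, so we can normalize them by $R_j(0)=1$. Set $h_j=1/\langle R_j,R_j\rangle$. Expanding $p$ in this basis and applying Cauchy–Schwarz gives
$$1/r_s=h_0+\dots+h_s\qquad\text{for }s\le t.\tag{6}$$

For $j<t$, define $U_j=(R_j-R_{j+1})/x$, of degree $j$, and $\rho_j=\langle xU_j,U_j\rangle>0$.

**Lemma B.1.** *We have $\displaystyle\sum_{j<t}\rho_j\le d$ and $\displaystyle\sum_{j<t}\frac4{\rho_j(h_j+h_{j+1})}\le m$.*

*Proof.* For $i<j$, $\langle xU_j,U_i\rangle=\langle R_j-R_{j+1},U_i\rangle=0$. Let $U=\sum_{j<t}U_j=(1-R_t)/x$. Then
$$\sum_{j<t}\rho_j=\langle xU,U\rangle=\sum_k(1-R_t(\pi_k))^2=d-\sum_kR_t(\pi_k)^2\le d.$$
The last equality uses $\sum_kR_t(\pi_k)(1-R_t(\pi_k))=\langle R_t,U\rangle=0$.

The $t+1$ vectors $\big(\sqrt{h_j\pi_k}\,R_j(\pi_k)\big)_k$ are orthonormal in $\mathbb R^d$. The sum of their Rayleigh quotients for $D$ is at most the sum $m$ of its $t+1$ largest eigenvalues. We also have $\langle xR_j,U_j\rangle=1/h_j$ and $\langle xR_{j+1},U_j\rangle=-1/h_{j+1}$. Bessel's inequality for the inner product $\langle xf,g\rangle$ therefore gives
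$$m\ge\sum_{j\le t}h_j\langle xR_j,R_j\rangle\ge\sum_{j<t}\frac1{\rho_j}\Big(\frac1{h_j}+\frac1{h_{j+1}}\Big)\ge\sum_{j<t}\frac4{\rho_j(h_j+h_{j+1})}.\qquad∎$$

The numbers $\rho_j$, $h_j+h_{j+1}$ and $1/(\rho_j(h_j+h_{j+1}))$ have product $1$. Hölder's inequality over $j=i,\dots,t-1$ and Lemma B.1 give
$$(t-i)^3\le\frac{dm}2\sum_{j=i}^th_j.\tag{7}$$
With $i=0$ and (6), this proves $r_t\le d/(2t^3)$.

For the sharp bound, let $t$ be large, $s=\lceil t^{2/3}\rceil$ and $p(x)=\prod_{i\le s}(1-x/\pi_i)$. Since $1/\pi_i\ge i$, we have $p(\pi_k)^2\le e^{-s^2\pi_k}$ for every $k$. Each of the first $t+1$ words contributes at most $1/(es^2)$ to the error. Hence $r_s\le1-m+t^{-1/3}$.

Apply (6) and (7) with $i=s+1$, and write $n=t-s-1$. By Cauchy–Schwarz,
$$\frac1{r_t}\ge\frac1{1-m+t^{-1/3}}+\frac{2n^3}{dm}\ge\frac{\big(1+\sqrt{2n^3/d}\,\big)^2}{1+t^{-1/3}}.$$
Since $n=t(1-O(t^{-1/3}))$, this is the upper bound in Theorem 3.3. ∎

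### B.3 Lower bound for conjugate gradient

Let $\rho=d/(t+1)-1>0$ and $h=\sqrt{2/\rho}$. Equip $\mathbb R^{t+1}$, indexed by $0,\dots,t$, with the inner product $(f,g)=f_0g_0+h\sum_{j\ge1}f_jg_j$. Define a self-adjoint, positive definite, tridiagonal operator $A$ by
$$(f,Af)=\frac1\rho\sum_{j=0}^t(f_j-f_{j+1})^2,\qquad f_{t+1}=0.$$
Its trace is $1/\rho+2t/(\rho h)=1/\rho+th$.

Let $x_i$ be its eigenvalues, and let $b_i$ be the coordinates of $e_0=(1,0,\dots,0)$ in an orthonormal eigenbasis. Then $\sum_ib_i^2=1$ and
$$\sum_i\frac{b_i^2}{x_i}=(e_0,A^{-1}e_0)=\max_{f\ne0}\frac{f_0^2}{(f,Af)}=(t+1)\rho.$$

The vector $A\mathbf 1$ is supported on coordinate $t$, while $A^{j-1}e_0$ is supported on $0,\dots,j-1$. Thus $(A^je_0,\mathbf 1)=0$ for $1\le j\le t$, and $(p(A)e_0,\mathbf 1)=1$ for every $p\in\mathcal P_t$. By Cauchy–Schwarz,
$$\sum_ib_i^2\,p(x_i)^2\ge\frac1{(\mathbf 1,\mathbf 1)}=\frac1{1+th}.$$

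For each $i$, create $n_i=\lceil b_i^2/x_i\rceil$ words of weight $x_i$. This uses at most $(t+1)(\rho+1)=d$ words, and any remaining words receive weights tending to zero. Since $b_i^2\le n_ix_i\le b_i^2+x_i$, the total weight is at most $1+\operatorname{tr}A$. After normalization,
$$V^{\rm CG}(t,d)\ge\frac1{(1+th)(1+th+1/\rho)}.$$
Finally, $1/\rho=O(t/d)$ and
$$(th)^2=\frac{2t^2(t+1)}{d-t-1}=\frac{2t^3}d\big(1+O(1/t+t/d)\big).$$
This completes the proof of Theorem 3.3. Solving $(1+\sqrt{2t^3/d})^{-2}=\varepsilon$, and using that $V^{\rm CG}$ is non-increasing in $t$, gives the last statement of Theorem 1.1. ∎

## C Proofs for sign descent

By rescaling $\eta$, we can take the targets to be the weights $w_k$. For real $y>0$, let $S(y)=\sum_{k\le y}w_k^2$.

**Lemma C.1.** *Fix $\varepsilon'\in(0,\varepsilon)$. Suppose $y\ge1$, $\frac12\le y_1<y_2\le y$ and $S(y_2)-S(y_1)\ge(1-\varepsilon')S(y)$. Then $T^{\rm SD}(\lfloor y\rfloor)=O(\sqrt{y_2/y_1})$.*

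*Proof.* Take $\eta^2=(\varepsilon-\varepsilon')S(y)/y_2$ and the smallest even $t$ with $t^2\eta^2\ge S(y)/y_1$. For $y_1<k\le y_2$ we have $w_k^2\le S(y)/k\le t^2\eta^2$. By Proposition 4.1, these entries have error at most $\eta$, and every other entry has error at most $w_k$. The total squared error is at most $y_2\eta^2+\varepsilon'S(y)=\varepsilon S(y)$. ∎

*Proof of Theorem 4.2.* Suppose the lower limit exceeds $(1-\varepsilon)/2$. Choose $0<\gamma<\varepsilon'<\varepsilon$ such that it also exceeds $(1-\gamma)/2$. For large $y$, the hypothesis of Lemma C.1 must then fail for both $(y_1,y_2)=(\frac12,y^{1-\gamma})$ and $(y_1,y_2)=(y^\gamma,y)$. That is,
$$S(y^{1-\gamma})<(1-\varepsilon')S(y),\qquad S(y^\gamma)>\varepsilon'S(y).$$
With $G(y)=S(y)/\log y$, these inequalities become
$$G(y)>\frac{1-\gamma}{1-\varepsilon'}\,G(y^{1-\gamma}),\qquad G(y)<\frac\gamma{\varepsilon'}\,G(y^\gamma).$$
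The function $G$ is bounded above and away from zero on compact subsets of $(1,\infty)$. Iterating the first inequality gives $G(y)\to\infty$, and iterating the second gives $G(y)\to0$. This contradiction proves the first claim.

Now let $w_k=k^{-1/2}$. For any $0<\gamma<\varepsilon'<\varepsilon$ and large $d$, Lemma C.1 applies with $(y_1,y_2)=(\frac12,d^{1-\gamma})$. This gives $T^{\rm SD}(d)\le d^{(1-\varepsilon)/2+o(1)}$.

For the converse, fix $\delta\in(0,1)$, $t\ge1$ and any $\eta>0$. Since $z_t\in\{0,\eta,\dots,t\eta\}$, every target $x\le\eta/2$ or $x\ge t\eta/\delta$ has error at least $(1-\delta)x$. The remaining ranks lie in an interval whose endpoints have ratio $(2t/\delta)^2$, so their squared weights sum to at most $1+2\log(2t/\delta)$. As $S(d)\ge\log d$, the relative error is at least
$$(1-\delta)^2\Big(1-\frac{1+2\log(2t/\delta)}{\log d}\Big).$$
Requiring this to be at most $\varepsilon$, then letting $d\to\infty$ and $\delta\to0$, gives $T^{\rm SD}(d)\ge d^{(1-\varepsilon)/2-o(1)}$. ∎
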